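# A Sharp Factor-Two Gap for the Degraded Multiple-Access Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users send messages over a multiple-access channel (MAC). Each overhears a degraded version of the output and must learn nothing about the other's message. Dai, Vinck, Zhuang and Luo gave inner and outer bounds on the secrecy capacity region. After time sharing, these differ by a factor of at most two. We show that the loss of either bound can approach this factor.

First, we determine the secrecy capacity region of every noiseless two-user linear MAC over a finite field whose overhearing links add identically distributed noise. Second, for every fixed $k$, we construct such channels on which the $k$-letter extension of the larger Liang–Poor inner bound is arbitrarily close to time division, although both users can nearly attain their single-user secrecy capacities at once. For $K$ users, each hiding its message from the coalition of the others, the sharp factor is $K$. Third, for the binary multiplier example of Dai et al., we find the secrecy capacity region exactly when the two crossover probabilities are equal, and within a factor $1+o(1)$ when both tend to zero.

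## I. Introduction

Wyner [1] found the secrecy capacity of the degraded wiretap channel. Csiszár and Körner [2] removed the degradedness assumption by placing a memoryless prefix channel between the codeword and the channel input. In both schemes the legitimate receiver decodes a dummy message together with the confidential one.

Two secrecy problems have been studied for the MAC. In one, the wiretapper is external [3], [4]. In the other, which is our subject, the users wiretap each other. Liu, Marić, Yates and Spasojević [5] gave bounds when only one user needs secrecy. Liang and Poor [6] found the secrecy capacity region for a common message and one confidential message. For two confidential messages they gave an inner bound.

Dai, Vinck, Zhuang and Luo [7] studied two confidential messages over a degraded channel. Their inner bound on the secrecy capacity region is the Liang–Poor bound without prefix channels, and it subtracts both users' leakage terms from the sum rate. Their outer bound subtracts neither. For the binary multiplier channel with crossover probabilities $p$ and $q$, the sum-rate bounds they state are $h(p)+h(q)-1$ and $1$.

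We determine how far these bounds can be from the secrecy capacity region. The main result, Theorem 2, limits the Liang–Poor expressions for any number of letters and any auxiliary alphabets, provided the prefix channels act independently on blocks of length $k$. Theorem 1 supplies the exact region against which this limit is compared. The worst-case loss is two for every $k$. Thus prefix channels, which are unnecessary in the degraded models solved in [1] and [6], here need unbounded memory.

Our code combines Wyner's coset coding with the Körner–Marton idea [8] of using one linear map at several encoders. Structured and aligned jamming signals were used for other secrecy models by He and Yener [9] and by Xie and Ulukus [10]. Nair, Xia and Yazdanpanah [11] showed that multi-letter extensions can enlarge the Han–Kobayashi region. The sources of individual proof ideas are named where they are used.

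Logarithms have base 2, and $h$ is the binary entropy function. The subscript $-j$ refers to all users except $j$. The field $\mathbb F$ has $m$ elements, and a *line* is a one-dimensional subspace. For a subspace $U$, the random variable $X+U$ is the coset containing $X$.

Section II defines the model and the regions to be compared. Section III treats linear channels, and Section IV gives the separation. The binary example is in Section V, and Section VI concludes. The theorems are proved in the appendices.

## II. Degraded MAC with Confidential Messages

We allow $K\ge2$ users. The case $K=2$ is the model of [7, Sec. II].

**Definition 1 (Encoders and channels).** The messages $W_1,\dots,W_K$ are independent and uniform. User $j$ maps $W_j$ to $X_j^N$ using private randomness. As in [6] and [7], it does not use what it overhears for encoding. A discrete memoryless MAC has output $Y$, and $O_j$ is the output of a memoryless link with input $Y$. The wiretapper of user $j$ knows $(O_j^N,X_{-j}^N,W_{-j})$. In the notation of [7], $O_1=Y_2$ and $O_2=Y_1$.

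**Definition 2 (Secrecy capacity region).** The region $\mathcal C_s$ is the closure of the set of rate tuples of code sequences for which all messages are decoded from $Y^N$ with vanishing error probability and
$$I(W_j;O_j^N,X_{-j}^N,W_{-j})=o(N)\quad\text{for every }j. \tag{2.1}$$

All rates are nonnegative. The single-user secrecy capacities are
$$C_j=\max_{x_{-j},\,p(x_j)}\big[I(X_j;Y|X_{-j}=x_{-j})-I(X_j;O_j|X_{-j}=x_{-j})\big].$$
Let $\mathcal B=\prod_j[0,C_j]$. Let $\mathcal T$ be the time-division region, that is, the convex hull of the segments $[0,C_j]$ on the coordinate axes. Then
$$\mathcal T\subseteq\mathcal C_s\subseteq\mathcal B\subseteq K\mathcal T. \tag{2.2}$$
The first inclusion follows from [1]. The second follows from [7, Theorem 2] after merging the other users.

**Definition 3 (Region with prefix memory $k$).** Let $n$ be any multiple of $k$, and let $Q,V_1,\dots,V_K$ have arbitrary finite alphabets. Assume that:

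- given $Q$, the pairs $(V_j,X_j^n)$ are independent;
- given $(Q,V_j)$, the $n/k$ consecutive length-$k$ blocks of $X_j^n$ are independent.

The region $\mathcal R_k$ is the closed convex hull of $\mathcal T$ and all tuples that satisfy, for some such choice and every nonempty set $\mathcal J$ of users,
$$n\sum_{j\in\mathcal J}R_j\le I(V_{\mathcal J};Y^n|V_{\mathcal J^c},Q)-\sum_{j\in\mathcal J}L_j,\qquad L_j=I(V_j;O_j^n|X_{-j}^n,Q). \tag{2.3}$$

**Remark 1.** Let $K=2$.

- With $n=k=1$, Definition 3 gives the achievable secrecy region of Liang and Poor [6, Sec. 6] with no common message. With $n=k$, it gives the $k$-letter extension of that region.
- With $n=1$ and $V_j=X_j$, (2.3) is the inner bound of [7, Corollary 1]. The choice $V_j=X_j^n$ is allowed for every $n$, so $\mathcal R_1$ contains all multi-letter extensions of that bound.

## III. Linear MAC with Additive Links

**Definition 4 (Linear channel with identical links).** The input alphabets are subspaces $U_j\subseteq\mathbb F^d$, and
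$$Y=X_1+\dots+X_K,\qquad O_j=(S_j,\;Y+Z_j).$$
Every pair $(S_j,Z_j)$ is independent of the inputs and has the same law as a fixed pair $(S,Z)$. This law is arbitrary, and the finite state $S$ may be constant. For a subspace $U$, put
$$\phi(U)=H(Z\mid S,\,Z+U).$$

A MAC $Y=\sum_jG_jX_j$ with fixed matrices takes this form when $U_j$ is the range of $G_j$.

**Theorem 1.** *Consider a linear channel with identical links.*

*(i) If $K=2$, then $\mathcal C_s$ is given by*
$$R_1\le\phi(U_1),\qquad R_2\le\phi(U_2),\qquad R_1+R_2\le\phi(U_1)+\phi(U_2)-\phi(U_1\cap U_2).$$

*(ii) If $U_1\subseteq\dots\subseteq U_K$, then $\mathcal C_s$ is given by*
$$R_1+\dots+R_j\le\phi(U_j),\qquad 1\le j\le K.$$

*In both cases the region is attained with zero decoding error and with the leakage in (2.1) tending to zero.*

*Proof:* See Appendix A.

**Remark 2.** In both cases $C_j=\phi(U_j)$, by (2.2). Now take $K=2$, $U_1=U_2=\mathbb F_2$, constant $S$, and $Z\sim\mathrm{Bernoulli}(p)$ with $0<h(p)\le1/2$. The outer bound of [7, Corollary 2] is $\mathcal B$, while $\mathcal C_s=\mathcal T$. So the outer bound can lose the full factor two.

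## IV. The Loss of the Inner Bounds

### A. The Whole Region

**Definition 5 (Hidden-line channel).** Let $0<\epsilon\le1$, $d=K$ and $U_j=\mathrm{span}(e_1,\dots,e_j)$. With probability $\epsilon$, the state $S$ is a uniformly random line of $\mathbb F^K$. Otherwise $S=\{0\}$. Given $S$, the noise $Z$ is uniform on $S$.

The state is a line inside $U_j$ with probability
$$\epsilon_j=\epsilon\,\frac{m^j-1}{m^K-1}.$$
Hence $C_j=\epsilon_j\log m$.

**Theorem 2.** *For the hidden-line channel and $k\ge1$, let*
$$\eta=\frac{1-(1-\epsilon)^k}{k\epsilon}\in(0,1].$$

*(i) The region $\mathcal C_s$ contains $(1-1/m)\mathcal B$.*

*(ii) Every tuple in $\mathcal R_k$ satisfies*
$$\eta\sum_{j<K}\frac{R_j}{C_j}+\frac{R_K}{C_K}\le1+\frac{K-1}{\log m}. \tag{4.1}$$
*For $K=2$, the numerator $K-1$ may be replaced by $\log\frac{2m}{m+1}$.*

*(iii) Let $K=2$, fix $k$ and $\epsilon$, and let $m\to\infty$. In the coordinates $r_j=R_j/C_j$, the region $\mathcal R_k$ converges to*
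$$\{r_1\le1,\quad \eta r_1+r_2\le1\}.$$

*Proof:* See Appendix B.

**Corollary 1.** *For every $K\ge2$, $k\ge1$ and $0<\delta<1$, some degraded channel with all $C_j>0$ satisfies*
$$\mathcal R_k\subseteq(1+\delta)\mathcal T\qquad\text{and}\qquad\mathcal C_s\supseteq(1-\delta)\mathcal B.$$
*Therefore $K$ is the least constant $c$ such that $\mathcal C_s\subseteq c\,\mathcal R_k$ for all degraded $K$-user channels.*

*Proof:* Let $m\to\infty$ and $\epsilon\to0$ in Theorem 2, so that $\eta\to1$. The constant $K$ suffices by (2.2). ∎

**Remark 3.** Let $K=2$.

- Part (iii) gives the exact cost of limited memory for large fields. When user 1 runs at its secrecy capacity, user 2 loses the fraction $\eta$ of its own. This fraction is small only when $k\gg1/\epsilon$.
- A gap appears already with input alphabets of sizes 2 and 4. For $m=2$, the normalized point $(1,2/3)$ is achievable by Theorem 1. On $\mathcal R_k$, however, $\eta r_1+r_2\le\log(8/3)<17/12$. Since $\eta\ge1-(k-1)\epsilon/2$, that point lies outside $\mathcal R_k$ whenever $(k-1)\epsilon\le1/2$. No fixed $k$ suffices even for these alphabets.

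### B. The Sum Rate

In the hidden-line channel the last user attains the sum capacity alone. The next result shows that the sum rate can also suffer.

**Theorem 3.** *For every two-user linear channel with identical links,*
$$\max_{\mathcal C_s}(R_1+R_2)\le\tfrac32\max_{\mathcal R_1}(R_1+R_2).$$
*The constant $3/2$ cannot be lowered, even for channels that are symmetric in the two users.*

*Proof:* See Appendix C.

## V. The Binary Case

The example of [7, Sec. III-B] has binary inputs and $Y=X_1X_2$. The links producing $O_1$ and $O_2$ are binary symmetric channels with crossover probabilities $q$ and $p$, respectively. Thus $C_1=h(q)$ and $C_2=h(p)$. We label the users so that $0<p\le q\le1/2$.

**Theorem 4.** *Let*
$$\theta=\frac{p(1-p)}{q(1-q)},\qquad\mathcal P=\{R_1\le h(q),\quad \theta R_1+R_2\le h(p)\}.$$
*Then $\mathcal C_s\subseteq\mathcal P$, with equality if $p=q$. Moreover, as $q\to0$, uniformly in $p\le q$,*
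$$\mathcal P\subseteq\Big(1+O\Big(\frac{\log\log(1/q)}{\log(1/q)}\Big)\Big)\mathcal C_s .$$

*Proof:* See Appendix D.

**Corollary 2.** *Let $p=q^{\gamma}$ with $\gamma\ge1$ fixed, and let $q\to0$. In the coordinates $r_j=R_j/C_j$, the region $\mathcal C_s$ converges to*
$$\{r_1\le1,\quad r_1/\gamma+r_2\le1\}.$$

*Proof:* We have $\theta h(q)/h(p)\to1/\gamma$. ∎

**Remark 4.** In this regime the inner bound of [7, Corollary 5] is empty, and the outer bound of [7, Corollary 6] is the unit square. The true limit is the time-division triangle at $\gamma=1$, and it tends to the square as $\gamma\to\infty$.

## VI. Conclusion

For the degraded MAC with two confidential messages, the worst-case loss of each secrecy bound of [7], after time sharing, is exactly two. Passing to the Liang–Poor region, or to any fixed number of letters, does not reduce the inner loss. Aligned coset codes attain the secrecy capacity region of two-user linear channels with identical links.

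These results concern full secrecy. We have not determined the capacity-equivocation regions, or the exact binary region for fixed $p\ne q$.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

We split the inputs into layers $D_l$.

- In case (i), put $D_0=U_0=U_1\cap U_2$, and choose $D_l$ with $U_l=U_0\oplus D_l$ for $l=1,2$. User $j$ occupies layers $0$ and $j$.
- In case (ii), put $U_0=\{0\}$, and choose $D_l$ with $U_l=U_{l-1}\oplus D_l$. User $j$ occupies layers $1,\dots,j$.

In both cases the sum of the layers is direct. Fix a complement of this sum in $\mathbb F^d$, and write $x_{(l)}$ for the component of $x$ in $D_l$. Define
$$T_l=(S,Z+U_l),\qquad\gamma_l=H(Z_{(l)}|T_l).$$
By the chain rule, $\phi(U_j)$ is the sum of $\gamma_l$ over the layers occupied by user $j$. In case (i), also $\phi(U_0)=\gamma_0$.

We use the following standard form of privacy amplification [12].

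**Lemma 1.** *Let $0<r<\gamma_l$ and $\ell_l=\lfloor Nr/\log m\rfloor$. For large $N$ there are surjective linear maps $M_l:D_l^N\to\mathbb F^{\ell_l}$ such that*
$$\delta_l:=\ell_l\log m-H(M_lZ_{(l)}^N|T_l^N)\to0 .$$

*Proof:* A uniformly random linear map sends two distinct vectors to the same value with probability $m^{-\ell_l}$. By Jensen's inequality, the mean of $\delta_l$ is at most
$$\mathbb E\log\big(1+m^{\ell_l}P(Z_{(l)}^N|T_l^N)\big).$$
Fix $r<r'<\gamma_l$. By Hoeffding's inequality, the conditional probability is at most $2^{-Nr'}$ outside an exponentially unlikely event. The logarithm is always $O(N)$, so the mean tends to zero. Finally, a map with $\delta_l<\log m$ is surjective. ∎

If $\gamma_l=0$, we take $\ell_l=0$.

### B. Coding Construction

Divide the $\ell_l$ coordinates of $\mathbb F^{\ell_l}$ among the users occupying layer $l$. User $j$ forms a vector $c_{j,l}$ with message symbols in its own coordinates and zeros elsewhere. In each of its layers it independently sends a uniformly random solution of $M_lx=c_{j,l}$. The receiver computes
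$$M_lY_{(l)}^N=\sum_jc_{j,l}$$
and reads off all messages without error.

Each rate $\gamma_l$ can therefore be divided freely among the occupants of layer $l$. This gives the region in (i). In case (ii), serve the users in the order $1,\dots,K$, always from the lowest layer with room left. This gives the region in (ii).

### C. Proof of Secrecy

After subtracting the inputs it knows, the wiretapper of user $j$ holds $(S^N,X_j^N+Z^N)$ and independent data. Let $\bar Z$ be the component of $Z^N$ in the layers of user $j$. Let $M$ and $c$ collect the maps $M_l$ and the vectors $c_{j,l}$ for these layers. The observation is equivalent to $(T_j^N,X_j^N+\bar Z)$.

Given $(W_j,S^N,Z^N)$, the vector $X_j^N+\bar Z$ is uniform on $M^{-1}(c+M\bar Z)$. The leakage therefore equals
$$I(W_j;c+M\bar Z|T_j^N)\le\sum_l\ell_l\log m-H(M\bar Z|T_j^N)\overset{(a)}{\le}\sum_l\delta_l\to0 .$$
The sums run over the layers of user $j$. In (a) we apply the chain rule from the highest layer down, and enlarge the conditioning for layer $l$ to $T_l^N$.

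### D. Proof of the Converse

We omit the superscript $N$. Condition (2.1) involves one link at a time, so we may take all $O_j$ equal to $O=(S,Y+Z)$.

**(Bounds for sets of users.)** For any set $\mathcal J$, (2.1) and the chain rule give $I(W_{\mathcal J};O,X_{\mathcal J^c})=o(N)$. By Fano's inequality,
$$H(W_{\mathcal J})\le H(Y|O,X_{\mathcal J^c})+o(N)\le N\phi\Big(\sum_{j\in\mathcal J}U_j\Big)+o(N).$$
The last step holds because the conditioning determines $Z$ modulo $\sum_{j\in\mathcal J}U_j$, and $(O,Z)$ determines $Y$. This proves the converse in (ii) and the individual bounds in (i).

**(Sum bound in (i).)** Let $B_j=Y_{(j)}$ for $j=1,2$. Then $B_j$ is a function of $X_j$, and
$$\begin{aligned}
H(W_1,W_2)&\overset{(a)}{\le} I(W_2;O,B_1,B_2)+I(W_1;O,B_1,B_2|W_2)+H(Y|O,B_1,B_2)+o(N)\\
&\overset{(b)}{\le} H(B_2|O,B_1)+H(B_1|O,B_2)+H(Y|O,B_1,B_2)+o(N)\\
&\overset{(c)}{\le} N(\gamma_2+\gamma_1+\gamma_0)+o(N).
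\end{aligned}$$
Step (a) uses Fano's inequality. Step (b) uses $I(W_2;O,B_1)=o(N)$ and $I(W_1;O,B_2|W_2)=o(N)$, which follow from (2.1). In (c), the three conditionings determine $T_2,T_1,T_0$, respectively, and the remaining unknowns are $Z_{(2)},Z_{(1)},Z_{(0)}$. ∎

## Appendix B: Proof of Theorem 2

Put $C_0=0$. By Theorem 1(ii), the rates $R_j=C_j-C_{j-1}$ are achievable. Since $C_{j-1}\le C_j/m$, part (i) follows.

### A. Preliminaries

We omit the superscript $n$. In this appendix and the next, every information quantity is conditioned on $Q$, and the information inequalities are proved for each value of $Q$.

Let $\Lambda_{j,\tau}=\prod_{i=1}^n\Lambda_i$ be a random subspace of $(\mathbb F^K)^n$, independent of the inputs and auxiliaries. Its factors are independent. Each is a uniform line of $U_j$ with probability $\tau$, and is $\{0\}$ otherwise. Define
$$[X]_{j,\tau}=(\Lambda_{j,\tau},\,X+\Lambda_{j,\tau}),\qquad F_j(\tau)=I(V_j;X_j)-I(V_j;[X_j]_{j,\tau}).$$
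At each time, the wiretapper of user $j$ learns exactly the coset $X_j+(S\cap U_j)$. Hence
$$L_j=I(V_j;X_j)-F_j(\epsilon_j). \tag{B.1}$$
Put $\sigma(\tau)=1-(1-\tau)^k$ and $\rho_j=\sigma(\epsilon_j)/\sigma(\epsilon)\le1$. The memory restriction enters only through the following lemma.

**Lemma 2.** $F_j(\epsilon_j)\le\rho_jF_j(\epsilon)$.

*Proof:* Write $(V,X)=(V_j,X_j)$, and mark the length-$k$ blocks by superscripts $(b)$. For a fixed product subspace $\Lambda$, let
$$f(\Lambda)=I(V;X)-I(V;X+\Lambda)=H(X|X+\Lambda)-H(X|X+\Lambda,V).$$
The first expression shows that $f$ increases with $\Lambda$.

For a set $\mathcal M$ of blocks, let $\Lambda_{\mathcal M}$ agree with $\Lambda$ on these blocks and be zero elsewhere. Then
$$\begin{aligned}
H(X|X+\Lambda_{\mathcal M})&\le\sum_{b\in\mathcal M}H(X^{(b)}|X+\Lambda,X^{(1)},\dots,X^{(b-1)}),\\
H(X|X+\Lambda_{\mathcal M},V)&=\sum_{b\in\mathcal M}H(X^{(b)}|X^{(b)}+\Lambda^{(b)},V).
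\end{aligned}$$
The first line is the chain-rule argument familiar from Shearer's inequality. The second uses the independence of the blocks given $V$. Both are equalities when $\mathcal M$ contains all blocks. So if $\mathcal M$ contains each block independently with probability $\rho$, then
$$\mathbb E f(\Lambda_{\mathcal M})\le\rho f(\Lambda). \tag{B.2}$$

Take $\rho=\rho_j$, and count the nonzero factors of $\Lambda_{j,\epsilon_j}$ and of $(\Lambda_{j,\epsilon})_{\mathcal M}$ in one block. Both counts are positive with probability $\sigma(\epsilon_j)$. Given positivity, their laws are $\mathrm{Bin}(k,\epsilon_j)$ and $\mathrm{Bin}(k,\epsilon)$ conditioned to be positive. The second law dominates the first stochastically, because their likelihood ratio is monotone.

Given the count, the positions are uniform, and the lines are independent and uniform in $U_j$. We can therefore couple the two subspaces, block by block, so that $\Lambda_{j,\epsilon_j}\subseteq(\Lambda_{j,\epsilon})_{\mathcal M}$. Monotonicity of $f$ and (B.2) finish the proof. ∎

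The next lemma will show that a random line hides at most one bit more than a fixed line of the same space. Its proof is a collision count in the spirit of Kaufman's proof of Marstrand's projection theorem [13].

**Lemma 3.** *Let $Y$ be any random element of $(\mathbb F^d)^n$, and let $\Lambda'=\prod_i\Lambda_i'$ be a fixed subspace. Let $\Lambda=\prod_i\Lambda_i$ be a random subspace with independent factors, independent of $Y$. Define*
$$\kappa_i=\sum_{\text{cosets }D\text{ of }\Lambda_i'}\ \max_{z\in D}\Pr\{z\in\Lambda_i\}.$$
*Then*
$$H(Y|Y+\Lambda,\Lambda)\le H(Y|Y+\Lambda')+\sum_i\log\kappa_i .$$

*Proof:* Let $P$ be the law of $Y$. By Jensen's inequality, the difference of the two entropies is
$$\mathbb E\log\frac{P(Y+\Lambda)}{P(Y+\Lambda')}\le\log\sum_{y'}P(y')\sum_{y:P(y)>0}\frac{P(y)}{P(y+\Lambda')}\Pr\{y-y'\in\Lambda\}.$$
The weights $P(y)/P(y+\Lambda')$ sum to at most one on each coset of $\Lambda'$. Also $\Pr\{z\in\Lambda\}=\prod_i\Pr\{z_i\in\Lambda_i\}$. Hence the inner sum is at most $\prod_i\kappa_i$. ∎

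### B. Proof of Part (ii)

For a collection $T$ of auxiliaries, put $G_j(T)=H(Y|[Y]_{j,\epsilon},T)$. Clearly $G_1(\varnothing)\le n\epsilon\log m$.

For $j\ge2$, fix a realization $\Lambda'$ of $\Lambda_{j-1,\epsilon}$. Form $\Lambda$ by replacing each nonzero factor with an independent uniform line of $U_j$. At the zero factors, $\kappa_i=1$. At the others,
$$\kappa_i=1+(m^{j-1}-1)\frac{m-1}{m^j-1}<2. \tag{B.3}$$
Indeed, $\Lambda_i'$ has $m^{j-1}-1$ nonzero cosets in $U_j$, and $U_j$ has $(m^j-1)/(m-1)$ lines. Apply Lemma 3 for each value of $T$, and average over $T$ and $\Lambda'$. This gives
$$G_j(T)\le G_{j-1}(T)+n\epsilon. \tag{B.4}$$

Next,
$$\begin{aligned}
I(V_j;Y|V_{<j})&=G_j(V_{<j})-G_j(V_{\le j})+I(V_j;[Y]_{j,\epsilon}|V_{<j})\\
&\overset{(a)}{\le}G_j(V_{<j})-G_j(V_{\le j})+I(V_j;X_j)-F_j(\epsilon)\\
&\overset{(b)}{\le}G_j(V_{<j})-G_j(V_{\le j})+L_j-(\rho_j^{-1}-1)F_j(\epsilon_j).
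\end{aligned}$$
Step (a) is data processing: $([Y]_{j,\epsilon},V_{<j})$ is computed from $[X_j]_{j,\epsilon}$ and the independent variables of the other users. Step (b) uses (B.1) and Lemma 2.

Sum over $j$. By (B.4) and $G_K\ge0$, the $G$ terms total at most $n\epsilon(\log m+K-1)$. The constraint (2.3) for the set of all users now gives
$$n\sum_jR_j\le n\epsilon(\log m+K-1)-\sum_j(\rho_j^{-1}-1)F_j(\epsilon_j).$$
The constraint for $\{j\}$ gives $nR_j\le I(V_j;X_j)-L_j=F_j(\epsilon_j)$. Therefore
$$\sum_j\frac{R_j}{\rho_j}\le\epsilon(\log m+K-1).$$

We have $\rho_K=1$ and $\rho_j\le k\epsilon_j/\sigma(\epsilon)=\epsilon_j/(\epsilon\eta)$. Dividing by $\epsilon\log m$ yields (4.1). This linear inequality also holds on $\mathcal T$, and hence on all of $\mathcal R_k$. For $j=2$, the value in (B.3) is $2m/(m+1)$, which gives the improved constant.

### C. Proof of Part (iii)

Take $n=k$. Let $X_1$ be uniform, and let $V_1$ be the sum of its $k$ symbols. Write $X_{2,i}=A_ie_1+B_ie_2$. Let $X_2$ be uniform subject to $\sum_iA_i=0$, and let $V_2=(B_1,\dots,B_k)$. Both auxiliaries are functions of $Y$. Hence the rates $kR_j=H(V_j)-L_j$ satisfy (2.3).

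The variable $V_1$ is completely hidden as soon as one symbol of $X_1$ is hidden. Thus $kR_1=\sigma(\epsilon_1)\log m$. Since $\epsilon_1=\epsilon/(m+1)$, we get $R_1/C_1\to1$.

For user 2, suppose that $t$ of the $k$ states are lines, and that $t'$ of these equal $U_1$. Given the wiretapper's observation, $X_2$ is uniform on an affine space of dimension at least $t-\mathbf 1\{t\ge1\}$. Projecting this space onto $V_2$ lowers its dimension by at most $t'$. Taking expectations,
$$kR_2\ge\big(k\epsilon-\sigma(\epsilon)-k\epsilon_1\big)\log m,\qquad\text{so}\qquad\frac{R_2}{C_2}\ge1-\eta-\frac1{m+1}.$$
The vertex $(1,1-\eta)$ is therefore approached, and the other vertices lie in $\mathcal T$. The reverse inclusion follows from (4.1) and $\mathcal R_k\subseteq\mathcal C_s\subseteq\mathcal B$, where the first of these inclusions is [6] applied to the $n$-fold channel. ∎

## Appendix C: Proof of Theorem 3

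**(Proof of the inequality.)** Use the notation of Appendix A, case (i). The region $\mathcal T$ contains $(\gamma_0+\gamma_1,0)$ and $(0,\gamma_0+\gamma_2)$. Take $n=1$, uniform inputs, and $V_j=Y_{(j)}$. Then $H(V_j)-L_j=\gamma_j$, so $(\gamma_1,\gamma_2)\in\mathcal R_1$. The average sum rate of these three points is $\frac23(\gamma_0+\gamma_1+\gamma_2)$, which is two thirds of the sum capacity.

**(Proof of sharpness.)** In $\mathbb F^3$, let $U_0=\mathrm{span}(e_0)$ and $U_j=\mathrm{span}(e_0,e_j)$ for $j=1,2$. Let $0<\epsilon\le1/3$. With probability $\epsilon$ each, the state $S$ is:

- the line $U_0$;
- a uniform line of $U_1$ other than $U_0$;
- a uniform line of $U_2$ other than $U_0$.

Otherwise $S=\{0\}$. Given $S$, the noise is uniform on $S$. By Theorem 1, the sum capacity is $3\epsilon\log m$.

Fix a choice in Definition 3 with $k=1$. Write $X_j=(A_j,B_j)$, where $A_j$ is the sequence of $e_0$-coordinates. Then $Y=(A_1+A_2,B_1,B_2)$. Put
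$$a_j=H(A_j|B_j),\qquad\Delta_j=I(V_j;X_j)-L_j,\qquad J_j=I(V_j;X_j)-I(V_j;Y)\ge0 .$$
Expand $I(V_1,V_2;Y)$ in both orders, bound each conditional term by data processing, and average. The sum constraint gives
$$n(R_1+R_2)\le\Delta_1+\Delta_2-\tfrac12(J_1+J_2). \tag{C.1}$$

Let $E_0$ and $E_1$ be the sets of times at which the first and second kinds of state occur. The wiretapper of user 1 sees $X_1$ exactly at all other times. Call its observation $\Omega$; it includes the states. Revealing $X_{1,E_1}$ gives
$$\Delta_1=I(V_1;X_1|\Omega)\le H(X_{1,E_1}|\Omega)+I(V_1;X_1|B_1,A_{1,E_0^c},E_0). \tag{C.2}$$

For the first term, fix $E_0$ and $E_1$, and condition on the observation outside $E_1$. Apply Lemma 3 on $E_1$ with $\Lambda_i'=U_0$, so that $\kappa_i=1+(m-1)/m<2$. Averaging over the two sets,
$$H(X_{1,E_1}|\Omega)\le\mathbb E\,H(A_{1,E_1}|B_1,A_{1,(E_0\cup E_1)^c})+n\epsilon\le\frac{\epsilon}{1-\epsilon}a_1+n\epsilon .$$
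For the last step, bound the entropy by the terms indexed by $E_1$ in the chain-rule expansion of $H(A_{1,E_0^c}|B_1)\le a_1$. Given $E_0$, each such term is selected with probability $\epsilon/(1-\epsilon)$.

By (B.2) with $\Lambda=U_0^n$, the second term of (C.2) is at most $\epsilon I(V_1;X_1|B_1)$. Since $B_1$ is a function of $X_1$ and also of $Y$,
$$I(V_1;X_1|B_1)=J_1+I(V_1;A_1+A_2|B_1,B_2)\le J_1+n\log m-a_2 .$$

Add the resulting bound on $\Delta_1$ to its counterpart for $\Delta_2$, and use $a_j\le n\log m$. We obtain
$$\Delta_1+\Delta_2\le\frac{2n\epsilon\log m}{1-\epsilon}+2n\epsilon+\epsilon(J_1+J_2).$$
By (C.1),
$$R_1+R_2\le\frac{2\epsilon\log m}{1-\epsilon}+2\epsilon .$$
This also holds on $\mathcal T$, and hence on $\mathcal R_1$. Letting $\epsilon\to0$ and $m\to\infty$ proves sharpness. ∎

## Appendix D: Proof of Theorem 4

### A. Proof of the Converse

We regard $Y^N$ as the input of a single sender facing two wiretappers of different strengths, as in the security embedding problem [14]. Let $Y_p$ and $Y_q$ be the outputs of the two links with input $Y\in\{0,1\}^N$.

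**Lemma 4.** *For every law of $Y$,*
$$H(Y_p)-H(Y)\ge\theta\,[H(Y_q)-H(Y)].$$

*Proof:* The claim is equivalent to
$$(1-\theta)[H(Y_p)-H(Y)]\ge\theta\,[H(Y_q)-H(Y_p)]. \tag{D.1}$$
For $|x|\le1$, the function
$$s\mapsto h\Big(\frac{1-x\sqrt s}{2}\Big)=1-\frac1{\ln2}\sum_{t\ge1}\frac{x^{2t}s^t}{2t(2t-1)}$$
is concave on $[0,1]$. Also $(1-2p)^2=(1-\theta)+\theta(1-2q)^2$. This proves (D.1) for $N=1$.

For general $N$, arrange that $Y\to Y_p\to Y_q$ is a cascade of memoryless channels. Following [2], put $T_i=(Y_{p,1},\dots,Y_{p,i-1},Y_{q,i+1},\dots,Y_{q,N})$. Telescoping gives
$$H(Y_q)-H(Y_p)=\sum_i\big[H(Y_{q,i}|T_i)-H(Y_{p,i}|T_i)\big].$$
Moreover, $H(Y|Y_p)=H(Y|Y_p,Y_q)\le\sum_iH(Y_i|Y_{p,i},T_i)$. Therefore
$$H(Y_p)-H(Y)=Nh(p)-H(Y|Y_p)\ge\sum_i\big[H(Y_{p,i}|T_i)-H(Y_i|T_i)\big].$$
The noise at time $i$ is independent of $(Y_i,T_i)$. So the case $N=1$ applies for each value of $T_i$, and summing proves (D.1). ∎

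Fano's inequality, (2.1) and $H(Y)\le H(Y_q)$ give
$$\begin{aligned}
NR_1&\le I(W_1;Y)-I(W_1;Y_q)+o(N)\le H(Y_q|W_1)-H(Y|W_1)+o(N),\\
NR_2&\le H(Y|Y_p,W_1)+o(N)=Nh(p)-\big[H(Y_p|W_1)-H(Y|W_1)\big]+o(N).
\end{aligned}$$
Lemma 4, applied for each value of $W_1$, yields $\theta R_1+R_2\le h(p)$. Together with (2.2), this proves $\mathcal C_s\subseteq\mathcal P$. If $p=q$, then $\mathcal P=\mathcal T$, so equality holds.

### B. Proof of the Achievability

Only the vertex $(h(q),R^*)$ of $\mathcal P$, where $R^*=h(p)-\theta h(q)$, can lie outside $\mathcal T$. Lemma 4 with constant $Y$ shows that $R^*\ge0$. Put $\lambda=\log(1/q)$. From $\theta\ge p/q$, $h(q)\ge q\lambda$ and $h(p)\le p\log(e/p)$, we get
$$R^*\le p\log(eq/p).$$

Let $g_r(x)=H(X|X\oplus Z)$ for independent $X\sim\mathrm{Bernoulli}(x)$ and $Z\sim\mathrm{Bernoulli}(r)$, with $x,r\le1/2$. Keeping only the outcome $X=0$, $Z=1$ in this entropy gives
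$$g_r(x)\ge(1-x)\,r\log(x/r).$$

Use the achievable region (2.3) with $n=1$ and $V_j=X_j$. Choose $\Pr\{X_1=0\}=a=1/\lambda$ and $\Pr\{X_2=0\}=b=q/\lambda$. For small $q$, the region contains the pair
$$\begin{aligned}
R_1&=I(X_1;Y)-L_1\ge(1-b)g_q(a)-h(b)\ge q\big(\lambda-O(\log\lambda)\big),\\
R_2&=I(X_2;Y|X_1)-L_2=(1-a)g_p(b)\\
&\ge p\log(q/p)-p\log\lambda-(a+b)\,p\log(1/p).
\end{aligned}$$
The first line uses $I(X_1;Y)\ge I(X_1;Y|X_2)-H(X_2)$.

We have $h(q)=q(\lambda+O(1))$ and $h(p)\ge p\log(1/p)\ge p\lambda$. Hence, for some $\delta=O((\log\lambda)/\lambda)$ independent of $p$,
$$(h(q),R^*)\le(R_1,R_2)+\delta\,(h(q),0)+\delta\,(0,h(p))$$
coordinatewise. The region $\mathcal C_s$ is convex, is closed under lowering rates, and contains the three pairs on the right. Therefore $\mathcal P\subseteq(1+2\delta)\mathcal C_s$. ∎
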